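Claude

*Autonomous unpublished manuscript*

УДК 519.85

# Gradient methods for convex problems with Hölder continuous gradient: relative gradient error and the limits of universality

**Abstract.** With exact gradients, a convex function with $\nu$-Hölder gradient can be minimized to accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ oracle calls, uniformly in $\nu$. We show that any fixed relative gradient error $\alpha>0$ destroys this property. As $\nu\to0$, the optimal exponent of $1/\varepsilon$ is of order $\alpha^2/\nu$, with absolute constants on both sides. The lower bound holds for randomized methods with access to exact function values. The upper bound is attained by a recursive proximal method, which can be run without knowing any parameter of the problem.

## 1. Introduction

In large-scale optimization, the smoothness of the objective is rarely known and its gradient is rarely computed exactly. Each of these difficulties has its own theory.

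The first is handled by universal gradient methods [1]. For a convex function whose gradient is Hölder continuous with exponent $\nu\in[0,1]$, they reach accuracy $\varepsilon$ in $O(\varepsilon^{-2/(1+3\nu)})$ oracle calls without knowing $\nu$. This rate is optimal [2]. Its exponent never exceeds $2$, so one method covers the whole range from smooth to nonsmooth problems.

For the second difficulty, one standard model is the inexact oracle of [3]. Another, going back to [4, 5], bounds the error by a fraction $\alpha$ of the gradient norm. This relative model arises, for example, in derivative-free optimization [6]. Accelerated methods in this model were studied in [7–9], and lower bounds in [10]. These results concern Lipschitz continuous gradients.

Puchinin and Stonyakin [11] proposed gradient methods that tune both the smoothness constant and $\alpha$. They proved that a relative error $\alpha<1/2$ preserves linear convergence under the Polyak–Łojasiewicz condition. They concluded by suggesting that such adaptivity could extend to nonsmooth problems, by analogy with universal methods. This raises the question of whether any method remains universal under a relative error. We study it for convex functions, the setting of [1].

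Let $p(\nu,\alpha)$ be the optimal exponent of $1/\varepsilon$. We prove that, for all $\nu\in(0,1]$ and $\alpha\in(0,1/2]$,
$$
c\Big(1+\frac{\alpha^2}{\nu}\Big)\le p(\nu,\alpha)\le C\Big(\frac{\alpha^2}{\nu}+\frac{\ln(1/\alpha)}{\ln(2+\nu/\alpha^2)}\Big),\tag{1}
$$
where $c,C>0$ are absolute constants. So for fixed $\alpha>0$, no method has an exponent bounded in $\nu$. The critical error level is $\alpha\approx\sqrt\nu$. For small $\nu$, the exponent of order $1/\nu$ given by the usual descent argument can be reduced by a factor of order $\alpha^{-2}$, and no further.

The upper bound uses the hybrid proximal extragradient step [12] and its ergodic analysis [13]. It also uses nested regularization, which was developed for making gradients small [14, 15] and applied to Hölder problems in [16]. The new ingredient is an averaging argument that passes the relative accuracy through any number of nested proximal problems without loss. The lower bound uses the random embedding technique of [17, 18]. Its new ingredient is a convex function with many length scales, on which the oracle forces every method to run a recursion similar to the Tower of Hanoi.

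## 2. Problem statement and basic notions

We consider the problem $\min_{x\in\mathbb R^n}f(x)$ with starting point $0$. The norm is Euclidean and the dimension is arbitrary.

**Definition 1.** For $\nu\in(0,1]$, the class $\mathcal F_\nu(L,R)$ consists of convex differentiable functions that have a minimizer $x^*$ with $\|x^*\|\le R$ and satisfy
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu .$$

For such functions,
$$
f(z)\le f(y)+\langle\nabla f(y),z-y\rangle+L\|z-y\|^{1+\nu}.\tag{2}
$$

**Definition 2.** An $\alpha$-oracle, called at $x$, returns the exact value $f(x)$ and a vector $\tilde\nabla f(x)$ such that
$$
\|\tilde\nabla f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|.\tag{3}
$$

It follows from (3) that the error is at most $\frac{\alpha}{1-\alpha}\|\tilde\nabla f(x)\|$.

Put $f^*=f(x^*)$ and $T=LR^{1+\nu}/\varepsilon$, and assume $T\ge2$. Let $N(\nu,\alpha,T)$ be the least number of calls with which a deterministic method guarantees $f(\hat x)-f^*\le\varepsilon$ for every $f\in\mathcal F_\nu(L,R)$ and every $\alpha$-oracle. Define
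$$p(\nu,\alpha)=\limsup_{T\to\infty}\frac{\ln N(\nu,\alpha,T)}{\ln T}.$$
An exact oracle is an $\alpha$-oracle, so the classical lower bound [2] gives $p(\nu,\alpha)\ge 2/(1+3\nu)\ge1/2$.

## 3. A recursive proximal method

### 3.1. Normalized gradient descent

We begin with a crude estimate, which suffices when $\alpha$ or $\nu$ is not small. Let $\alpha\le1/2$ and
$$x^{i+1}=x^i-h\,\frac{\tilde\nabla f(x^i)}{\|\tilde\nabla f(x^i)\|}.$$
If $\tilde\nabla f(x^i)=0$, then $x^i$ is optimal and we stop.

Put $\Delta_i=f(x^i)-f^*$ and $R_i=R+ih$. By convexity, $\|\nabla f(x^i)\|\ge\Delta_i/R_i$. By (3), the cosine of the angle between the exact and inexact gradients is at least $1/2$. Hence (2) gives
$$\Delta_{i+1}\le\Big(1-\frac h{2R_i}\Big)\Delta_i+Lh^{1+\nu}\le\sqrt{\frac{R_i}{R_{i+1}}}\,\Delta_i+Lh^{1+\nu},$$
and so $\Delta_N\le LR^{1+\nu}\sqrt{R/(Nh)}+NLh^{1+\nu}$.

Take $h\in[h_0/2,h_0]$ with $h_0=R(10T^3)^{-1/\nu}$, and $N=\lceil4T^2R/h\rceil$. Then $\Delta_N\le\varepsilon$, and therefore
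$$
\ln N(\nu,\alpha,T)=O(\nu^{-1}\ln T).\tag{4}
$$

Until Theorem 1 we assume that $\alpha\le1/200$ and $\nu\le1/2$, and we put
$$\rho=\lfloor 1/(10\alpha^2)\rfloor\ge4000,\qquad s=2000/\rho\le1/2 .$$

### 3.2. Auxiliary problems and certificates

A *task* is a triple $\tau=(y,v,\lambda)$ with $y,v\in\mathbb R^n$ and $\lambda>0$. For $e\in\mathbb R^n$ put
$$F_{\tau,e}(x)=f(x)+\langle e-v,x\rangle+\frac\lambda2\|x-y\|^2,\qquad w_\tau(x)=v-\lambda(x-y).$$
The *refinement* of $\tau$ at $x$ is the task $\tau[x]=(x,w_\tau(x),(\rho+1)\lambda)$. It satisfies
$$
w_{\tau[x]}(z)=w_\tau(z)-\rho\lambda(z-x),\qquad F_{\tau[x],e}(z)=F_{\tau,e}(z)+\frac{\rho\lambda}2\|z-x\|^2+\text{const}.\tag{5}
$$

A *certificate* is a pair $\sigma=(\ell,g)$, where $\ell\le f$ is an affine function and $g\in\mathbb R^n$. Its *error* is $e=g-\nabla\ell$. The method knows $g$, while $\ell$ appears only in the analysis. Convex combinations of certificates are certificates. Put
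$$\Gamma_\tau(z,\sigma)=\|g-w_\tau(z)\|^2+2\lambda\big(f(z)-\ell(z)\big),\qquad q(\sigma)=5\rho\|e\|^2-\|g\|^2 .$$

**Definition 3.** A pair $(z,g)$ is *$(A,Q)$-good* for $\tau$ if some certificate $\sigma=(\ell,g)$ satisfies
$$q(\sigma)+A\,\Gamma_\tau(z,\sigma)\le Q+\lambda^2\|z-y\|^2 .$$

We need two properties of $\Gamma$. Expanding the square shows that $\Gamma_\tau(z,\sigma)-2\lambda F_{\tau,e}(z)$ does not depend on $z$. Since $\Gamma_\tau\ge0$, this gives
$$
2\lambda\big(F_{\tau,e}(z)-F_{\tau,e}(x)\big)\le\Gamma_\tau(z,\sigma)\quad\text{for all }x,z.\tag{6}
$$

Next, take a second point $\hat z$ and a certificate $\hat\sigma=(\hat\ell,\hat g)$ with error $\hat e$. Put $\delta=\lambda(z-\hat z)$ and $\hat r=\hat g-w_\tau(\hat z)$. From $f(z)\ge\hat\ell(z)$ we get
$$2\lambda\big(F_{\tau,e}(\hat z)-F_{\tau,e}(z)\big)\le2\lambda\big(f(\hat z)-\hat\ell(\hat z)\big)-2\langle\hat r+e-\hat e,\delta\rangle-\|\delta\|^2 .$$
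The left side equals $\Gamma_\tau(\hat z,\sigma)-\Gamma_\tau(z,\sigma)$. Young's inequality gives
$$
\Gamma_\tau(\hat z,\sigma)+\tfrac12\lambda^2\|z-\hat z\|^2\le\Gamma_\tau(z,\sigma)+4\Gamma_\tau(\hat z,\hat\sigma)+4\|e-\hat e\|^2.\tag{7}
$$

**One oracle call gives a good pair.** Let $g=\tilde\nabla f(y)$ and $z=y-(g-v)/\lambda$, and let $\ell$ be the tangent to $f$ at $y$. Then $g=w_\tau(z)$. Also $q(\sigma)\le0$, because $5\rho\le(1-\alpha)^2/\alpha^2$. By (2), with $u=\lambda\|z-y\|$,
$$
8\Gamma_\tau(z,\sigma)-u^2\le16L\lambda^{-\nu}u^{1+\nu}-u^2\le\bar Q(\lambda):=(16L\lambda^{-\nu})^{2/(1-\nu)}.\tag{8}
$$
So this pair is $(8,\bar Q(\lambda))$-good.

**A good pair with small $Q$ solves the problem.** Let $(z,g)$ be $(8,Q)$-good for $\tau=(0,0,\lambda)$. Write $d=\lambda\|z\|$ and $\Gamma=\Gamma_\tau(z,\sigma)$. Since $\|g\|^2\le2\Gamma+2d^2$, we have $5\rho\|e\|^2+6\Gamma\le Q+3d^2$. Inequality (6) with $x=x^*$ gives
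$$
\begin{aligned}
2\lambda(f(z)-f^*)+d^2&\le\lambda^2R^2+2\|e\|(\lambda R+d)+\Gamma\\
&\le2\lambda^2R^2+\tfrac12d^2+3\|e\|^2+\Gamma .
\end{aligned}
$$
The last two terms sum to at most $(Q+3d^2)/6$. Therefore
$$
f(z)-f^*\le\lambda R^2+\frac Q{12\lambda}.\tag{9}
$$

### 3.3. The averaging algorithm

Algorithm 1 raises the weight $A$ from $8$ to $5\rho$ without changing $Q$.

> **Algorithm 1.** $\mathrm{AVG}(\mathcal P,\tau)$.
>
> **Input:** a task $\tau=(y,v,\lambda)$ and a procedure $\mathcal P$ that maps tasks to pairs.
>
> 1. Put $y_0=y$ and $J=10\rho^2$.
> 2. For $i=0,\dots,J-1$, compute $(z_i,g_i)=\mathcal P(\tau[y_i])$ and put $y_{i+1}=y_i-\dfrac{g_i-w_\tau(z_i)}{\rho\lambda}$.
>
> **Output:** the arithmetic means $(\bar z,\bar g)$.

Suppose that every $(z_i,g_i)$ is $(8,Q)$-good for its task, with certificate $\sigma_i=(\ell_i,g_i)$ and error $e_i$. Bars, variances and covariances refer to the uniform distribution of $i$. Thus $\operatorname{Cov}(e,z)$ is the mean of $\langle e_i-\bar e,z_i-\bar z\rangle$.

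Put $\mu=\rho\lambda$, $d=\lambda\|\bar z-y\|$ and
$$r_i=g_i-w_\tau(z_i),\quad a_i=\mu^2\|y_i-z_i\|^2,\quad b_i=\mu^2\|y_{i+1}-z_i\|^2,\quad D_i=f(z_i)-\ell_i(z_i).$$
By (5) and Definition 3,
$$
\Gamma_i:=\Gamma_{\tau[y_i]}(z_i,\sigma_i)\ge b_i+2\mu D_i,\qquad q(\sigma_i)\le Q+2a_i-8\Gamma_i.\tag{10}
$$

Since $r_i=\mu(y_i-y_{i+1})$, we have
$$\mu^2\|y_i-\bar z\|^2-\mu^2\|y_{i+1}-\bar z\|^2=a_i-b_i+2\mu\langle r_i,z_i-\bar z\rangle .$$
Average this identity over $i$ and use the following three relations, of which the second is Jensen's inequality:
$$
\begin{aligned}
\operatorname{Cov}(r,z)&=\operatorname{Cov}(\nabla\ell,z)+\operatorname{Cov}(e,z)+\lambda\operatorname{Var}z,\\
\operatorname{Cov}(\nabla\ell,z)&\ge f(\bar z)-\bar\ell(\bar z)-\bar D,\\
2\mu\operatorname{Cov}(e,z)&\ge-\rho\lambda^2\operatorname{Var}z-\rho\operatorname{Var}e .
\end{aligned}
$$
We obtain
$$\bar a+2\mu\big(f(\bar z)-\bar\ell(\bar z)\big)+\rho\lambda^2\operatorname{Var}z+\frac{\mu^2}J\|y_J-\bar z\|^2\le\bar\Gamma+\rho\operatorname{Var}e+\frac{d^2}{10}.$$
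Moreover, $\bar g-w_\tau(\bar z)=\mu(y-y_J)/J$. As $2\rho\le J$,
$$\rho\|\bar g-w_\tau(\bar z)\|^2\le\frac{d^2}{10}+\frac{\mu^2}J\|y_J-\bar z\|^2 .$$
Adding the last two inequalities gives
$$
\bar a+\rho\,\Gamma_\tau(\bar z,\bar\sigma)+\rho\lambda^2\operatorname{Var}z\le\bar\Gamma+\rho\operatorname{Var}e+\frac{d^2}5.\tag{11}
$$

Finally,
$$g_i-w_\tau(\bar z)=\mu(y_i-z_i)+\mu(z_i-y_{i+1})-\lambda(z_i-\bar z),$$
so $\operatorname{Var}g\le3(\bar a+\bar\Gamma+\lambda^2\operatorname{Var}z)$. By (10) and then (11),
$$
\begin{aligned}
q(\bar\sigma)&=\overline{q(\sigma_i)}-5\rho\operatorname{Var}e+\operatorname{Var}g\\
&\le Q+5\big(\bar a+\lambda^2\operatorname{Var}z-\bar\Gamma-\rho\operatorname{Var}e\big)\\
&\le Q+d^2-5\rho\,\Gamma_\tau(\bar z,\bar\sigma).
\end{aligned}
$$
This proves the following lemma.

**Lemma 1.** *If all calls to $\mathcal P$ return $(8,Q)$-good pairs, then the output of Algorithm 1 is $(5\rho,Q)$-good for $\tau$.*

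### 3.4. The recursive algorithm

Algorithm 2 uses many inaccurate recursive calls to choose a point, and then makes a single accurate call there. The inaccurate answers enter the output only with the small total weight $s$.

> **Algorithm 2.** $\mathrm{REC}_{m,k}(\tau)$.
>
> **Input:** integers $m,k\ge0$ and a task $\tau=(y,v,\lambda)$.
>
> 1. If $m=0$ or $k=0$, put $g=\tilde\nabla f(y)$ and return $(y-(g-v)/\lambda,\;g)$.
> 2. Compute $(z_0,g_0)=\mathrm{AVG}(\mathrm{REC}_{m-1,k-1},\tau)$.
> 3. For $i=1,\dots,\rho$, compute $(z_i,g_i)=\mathrm{AVG}(\mathrm{REC}_{m-1,k-1},\tau[z_{i-1}])$.
> 4. Let $*$ be an index $i\in\{1,\dots,\rho\}$ that minimizes $\|z_i-z_{i-1}\|$.
> 5. Compute $(z',g')=\mathrm{REC}_{m-1,k}(\tau[z_*])$.
>
> **Output:** $z_*$ and $g=(1-s)g'+\dfrac s3\Big(g_0+g_*+\dfrac1\rho\sum_{i=1}^\rho g_i\Big)$.

The analysis rests on the following observation. An error common to all calls is only a linear perturbation of $f$. Errors that differ between calls partly cancel in the average, and this gain pays for the harm they cause.

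Suppose that the pairs in steps 2 and 3 are $(5\rho,Q)$-good, and that the pair in step 5 is $(8,Q')$-good. Denote their certificates by $\sigma_i,\sigma'$ and their errors by $e_i,e'$. Let $\Gamma_i$ be the value of $\Gamma$ at $(z_i,\sigma_i)$ in its own task.

Let $\mathbb E$ denote the average over indices used in the output. It gives weight $1/3$ to the index $0$, weight $1/3$ to $*$, and spreads $1/3$ uniformly over $1,\dots,\rho$. Put
$$X=\mathbb E\big[\Gamma_i+\|e_i-e'\|^2\big],\qquad\lambda'=(\rho+1)\lambda,\qquad d=\lambda\|z_*-y\|.$$
Also put $a_0=0$ and $a_i=\lambda'^2\|z_i-z_{i-1}\|^2$ for $i\ge1$.

**The selected step is short.** Apply (6) in the task $\tau[z_{i-1}]$ with $x=z_{i-1}$. By (5),
$$\frac\rho{\rho+1}a_i\le\Gamma_i+2\lambda'\big(F_{\tau,e_0}(z_{i-1})-F_{\tau,e_0}(z_i)\big)+2\|e_i-e_0\|\sqrt{a_i}.$$
Bound the last term by $a_i/2+2\|e_i-e_0\|^2$ and average over $i=1,\dots,\rho$. By (6) for $(z_0,\sigma_0)$, the telescoping term contributes at most $2\Gamma_0$. Hence
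$$a_*\le\frac1\rho\sum_{i=1}^\rho a_i\le8\Gamma_0+\frac1\rho\sum_{i=1}^\rho\big(4\Gamma_i+8\|e_i-e_0\|^2\big)\le48X,$$
and consequently $\mathbb E a_i\le32X$.

For $i\ge1$, relation (5) gives
$$\Gamma_\tau(z_i,\sigma_i)\le\Gamma_{\tau[z_i]}(z_i,\sigma_i)\le2\Gamma_i+2a_i.$$
Therefore
$$
\Gamma_\tau(z_*,\sigma_*)\le\Gamma_{\tau[z_*]}(z_*,\sigma_*)\le102X,\qquad\mathbb E\,\Gamma_\tau(z_i,\sigma_i)\le66X.\tag{12}
$$

**All certificates can be moved to $z_*$.** Put $\Phi(\sigma)=q(\sigma)+8\Gamma_\tau(z_*,\sigma)$. Apply (7) in the task $\tau[z_*]$, with $(\hat z,\hat\sigma)=(z_*,\sigma_*)$. Using (12) and $\|e'-e_*\|^2\le3X$, we get
$$\Gamma_\tau(z_*,\sigma')\le\Gamma_{\tau[z_*]}(z_*,\sigma')\le\Gamma_{\tau[z_*]}(z',\sigma')-\tfrac12\lambda'^2\|z'-z_*\|^2+420X.$$
Since $(z',g')$ is $(8,Q')$-good,
$$
\Phi(\sigma')\le Q'+3360X.\tag{13}
$$

Now apply (7) in the task $\tau$. Using (12) and $\mathbb E\|e_i-e_*\|^2\le8X$, we get
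$$\mathbb E\big[\Gamma_\tau(z_*,\sigma_i)+\tfrac12\lambda^2\|z_i-z_*\|^2\big]\le506X .$$
The pairs $(z_i,g_i)$ are $(5\rho,Q)$-good, so
$$\mathbb E\,q(\sigma_i)\le Q-5\rho\,\mathbb E\Gamma_i+\mathbb Ea_i+\tfrac13\lambda^2\|z_0-y\|^2 .$$
The last term is at most $d^2+2\lambda^2\mathbb E\|z_i-z_*\|^2$. Therefore
$$
\mathbb E\,\Phi(\sigma_i)\le Q+d^2-5\rho\,\mathbb E\Gamma_i+4080X.\tag{14}
$$

**Averaging removes $X$.** Let $\sigma=(1-s)\sigma'+s\,\mathbb E\sigma_i$. The function $\Phi(\sigma)-5\rho\|e\|^2$ is convex in $\sigma$. The variance of the error in this mixture is at least $s(1-s)\mathbb E\|e_i-e'\|^2$. Hence (13) and (14) give
$$\Phi(\sigma)\le(1-s)Q'+sQ+d^2+\big(4080-5\rho s(1-s)\big)X .$$
As $5\rho s(1-s)\ge5000$, the output is $\big(8,(1-s)Q'+sQ\big)$-good.

**Solving the recursion.** Fix $\theta\ge1$. We claim that $\mathrm{REC}_{m,k}$ always returns an $(8,Q_{m,k}(\lambda))$-good pair, where
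$$
Q_{m,k}(\lambda)=\bar Q(\rho^m\lambda)+\bar Q(\lambda)\,\theta^{-k}(1+\theta s)^m.\tag{15}
$$
For $m=0$ or $k=0$ this follows from (8). Otherwise, all recursive calls have parameter at least $\rho\lambda$, and $\bar Q$ is nonincreasing. The claim then follows by induction from Lemma 1, the preceding estimate, and
$$(1-s)Q_{m-1,k}(\rho\lambda)+sQ_{m-1,k-1}(\rho\lambda)\le Q_{m,k}(\lambda).$$

The number of oracle calls satisfies $N_{m,k}\le N_{m-1,k}+20\rho^3N_{m-1,k-1}$, with $N_{0,k}=N_{m,0}=1$. By induction,
$$
N_{m,k}\le(1+1/\rho)^m(20\rho^4)^k\le\exp(m/\rho)\,\rho^{5k}.\tag{16}
$$

Choose $\lambda\in[\varepsilon/(4R^2),\varepsilon/(2R^2)]$ and put
$$\Lambda=4\ln(64T),\quad\theta=3+\rho\nu,\quad m=\Big\lceil\frac\Lambda{2\nu\ln\rho}\Big\rceil,\quad k=\Big\lceil\frac{\Lambda+\theta sm}{\ln\theta}\Big\rceil .$$
Since $\nu\le1/2$, formula (8) gives $\bar Q(\lambda)\le\lambda^2R^2\exp\Lambda$. It also gives $\bar Q(\rho^m\lambda)\le\rho^{-2\nu m}\bar Q(\lambda)$. By (15), $Q_{m,k}(\lambda)\le2\lambda^2R^2$. By (9), $\mathrm{REC}_{m,k}(0,0,\lambda)$ returns an $\varepsilon$-solution.

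Finally, $\theta\le\rho$, so (16) gives
$$\ln N_{m,k}=O\Big(\Lambda\Big(\frac1{\rho\nu}+\frac{\ln\rho}{\ln\theta}\Big)+\ln\rho\Big).$$
The remaining cases, $\alpha>1/200$ or $\nu>1/2$, are covered by (4). We have therefore proved the following.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $\alpha\in(0,1/2]$, $\nu\in(0,1]$ and $T\ge2$,*
$$\ln N(\nu,\alpha,T)\le C\Big(\frac{\alpha^2}\nu+\frac{\ln(1/\alpha)}{\ln(2+\nu/\alpha^2)}\Big)\ln T+C\ln\frac1\alpha .$$
*The bound is attained by a deterministic method that uses no function values.*

**Remark 1.** With function values, no parameter needs to be known. For $b=1,2,4,\dots$, run the following, aborting each run after $b$ calls and keeping the best output:

- normalized descent with every step $2^i$, $|i|\le b$, retaining its best iterate;
- Algorithm 2 with every choice of $\rho,m,k\le b$ and $\lambda=2^i$, $|i|\le b$.

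If $\bar N$ is the bound of Theorem 1, an $\varepsilon$-solution is found within $O\big((\bar N+|\ln R|+|\ln\varepsilon|)^5\big)$ calls. So a single method attains the upper bound in (1), with a larger $C$, for all $\nu,\alpha,L,R$ at once.

## 4. The lower bound

The hard function has $m$ blocks of variables at geometrically decreasing scales. Each block has an unknown descent direction, which changes whenever a coarser block moves. The relative error lets the oracle conceal about $\alpha^2m$ of these directions at a time.

Throughout this section, $m$ and $k$ are integers with $5\le k\le m/2$.

### 4.1. The objective function

Put $\phi(p)=\sqrt{1+\|p\|^2}$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$, and put $S(p)=\chi(\|p\|^2)p$. Then $\|S\|\le2$.

Fix a smooth function $\beta$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\beta(\xi-i)^2=1$ for all $\xi$. Put $\gamma(\xi)=(\beta(2\xi-i))_{i\in\mathbb Z}$. Then $\|\gamma(\xi)\|=1$, and $\gamma(\xi)\perp\gamma(\xi')$ whenever $|\xi-\xi'|\ge1$.

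The first two derivatives of $S$ and $\gamma$ are bounded by an absolute constant $C_0\ge1$. Put
$$\eta=\frac1{12(C_0+2)},\qquad K=\frac{200}\eta .$$
For $t,t'\in[-2,2]^m$ and $1\le j\le m+1$, define
$$U_j(t)=\bigotimes_{i<j}\gamma(K^{j-i}t_i),\qquad d_j(t,t')=\max_{i<j}K^{j-i}|t_i-t'_i|,$$
with $U_1$ a fixed unit vector and $d_1=0$. For each $j$, the unit vectors $U_j(t)$ lie in a finite-dimensional space, which we regard as a subspace of one space $\mathbb R^D$. By construction,
$$
d_j(t,t')\ge1\ \Longrightarrow\ U_j(t)\perp U_j(t'),\qquad d_{j+1}(t,t')=K\max\{d_j(t,t'),|t_j-t_j'|\}.\tag{17}
$$

Let $E_1,\dots,E_m:\mathbb R^D\to\mathbb R^n$ be linear isometries, and let $u\in\mathbb R^n$ be a unit vector. Let $B$ be a large absolute constant, chosen below. For $x=(x_0,\dots,x_m)\in(\mathbb R^n)^{m+1}$, define recursively
$$p_j=B^jx_j,\qquad t_j=\langle E_jU_j(t),S(p_j)\rangle,\qquad j=1,\dots,m.$$
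This makes sense because $U_j$ depends only on $t_1,\dots,t_{j-1}$. The objective is
$$
f(x)=\sqrt k\,\big(\phi(x_0)-\eta\langle u,x_0\rangle\big)+\sum_{j=1}^mB^{-j}\big(\phi(p_j)-\eta t_j\big).\tag{18}
$$

**Convexity and smoothness.** Let dots denote derivatives along a straight line. Put $a_j=\|\dot p_j\|$ if $\|p_j\|\le2$, and $a_j=0$ otherwise. Also put
$$A_j=\sum_{i<j}K^{j-i}|\dot t_i|,\qquad\Xi_j=A_j^2+\sum_{i<j}K^{j-i}|\ddot t_i| .$$
Then $\|\dot U_j\|\le C_0A_j$ and $\|\ddot U_j\|\le C_0^2\Xi_j$. Hence
$$|\dot t_j|\le C_0(a_j+2A_j),$$
$$|\ddot t_j|\le C_0a_j^2+2C_0^2a_jA_j+2C_0^2\Xi_j\le(C_0+1)a_j^2+3C_0^4\Xi_j .$$
It follows that $\Xi_{j+1}\le C_1(\Xi_j+a_j^2)$, where $C_1$ depends only on $C_0$ and $K$. Since $\Xi_1=0$, we get $\Xi_j\le\sum_{i<j}C_1^{j-i}a_i^2$.

Fix $B\ge\max\{4C_0^4C_1,\,9C_0K\}$. Summing a geometric series gives
$$\eta\sum_jB^{-j}|\ddot t_j|\le\eta(C_0+2)\sum_jB^{-j}a_j^2=\frac1{12}\sum_jB^{-j}a_j^2 .$$
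We have $0\preceq\nabla^2\phi\preceq I$ everywhere, and $\nabla^2\phi(p)\succeq I/12$ for $\|p\|\le2$. Therefore
$$0\preceq\nabla^2f\preceq2B^mI.$$

**The gradient.** The block $x_j$ affects later terms of (18) only through $t_j$. The first-derivative recursion above shows that the total derivative of $t_i$ with respect to $t_j$ is at most $(3C_0K)^{i-j}$ in absolute value. So for $j\ge1$,
$$
\nabla_jf(x)=\nabla\phi(p_j)-\eta\,\omega_j\,S'(p_j)E_jU_j(t),\qquad\omega_j=\sum_{i\ge j}B^{j-i}\frac{dt_i}{dt_j}\in\Big[\frac12,\frac32\Big].\tag{19}
$$
The second term of $\nabla_jf$ has norm at most $\frac32\eta C_0\le\frac18$.

If $\|p_j\|\ge1$, it follows that $\|\nabla_jf\|\ge1/2$. If $\|p_j\|<1$, then $\langle\nabla_jf,E_jU_j\rangle\le|t_j|-\eta/2$. In both cases,
$$
|t_j|\le\eta/4\ \Longrightarrow\ \|\nabla_jf(x)\|\ge\eta/4.\tag{20}
$$

The function $f$ is coercive. At a minimizer, $\|x_0\|=\eta/\sqrt{1-\eta^2}$ and all $\|p_j\|<1$, so $\|x^*\|\le1$. Also $\|\nabla f\|\le2\sqrt{m+k}\le3\sqrt m$. Interpolating between this bound and the Hessian bound gives
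$$
f\in\mathcal F_\nu\big(6\sqrt m\,B^{\nu m},\,1\big).\tag{21}
$$

Finally, the block $x_0$ is separate from the others. Therefore
$$
|\langle u,x_0\rangle|\le\frac{\|x_0\|}2\ \Longrightarrow\ f(x)-f^*\ge\sqrt k\Big(\sqrt{1-\eta^2/4}-\sqrt{1-\eta^2}\Big)>\frac{\eta^2\sqrt k}4.\tag{22}
$$

### 4.2. The oracle

Let $\psi(\xi)=-1$ for $|\xi|\le\eta/8$ and $\psi(\xi)=1$ for $|\xi|\ge\eta/4$, with linear interpolation in between. Define the *heights*
$$H_j(t)=\sum_{i\le j}\psi(t_i),\qquad H_0=0.$$
The function $\psi$ is $(16/\eta)$-Lipschitz, so
$$
d_j(t,t')\le5\ \Longrightarrow\ |H_{j-1}(t)-H_{j-1}(t')|\le\frac{80}{\eta(K-1)}\le1.\tag{23}
$$

Call block $j$ *engaged* if $|t_j|>\eta/8$. A block $j\ge1$ is *revealed* at $x$ if one of the following holds:

- $H_{j-1}\le0$;
- there are at least two engaged blocks $i>j$ with $H_{i-1}\ge H_{j-1}-2$.

Otherwise the block is *hidden*. The oracle returns $f(x)$ and the gradient with some terms deleted. It always deletes the term $-\eta\sqrt k\,u$ in block $0$. In each hidden block it deletes the second term of $\nabla_jf$ in (19).

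Call $x$ *low* if $\max_jH_j\le k$. We check that the reply at a low point satisfies (3).

First, for each integer $l$, at most three hidden blocks have $H_{j-1}\in(l,l+1]$. Suppose there were four, $j_1<j_2<j_3<j_4$. Then $H_{j_3-1}-H_{j_2-1}>-1$, so the range $[j_2,j_3-1]$ contains an engaged block. Let $i$ be the last one. Then $H_i\ge H_{j_3-1}>l$, and so
$$H_{i-1}>l-1\ge H_{j_1-1}-2.$$
The range $[j_3,j_4-1]$ contains a second such block. Hence $j_1$ is revealed, a contradiction.

So a low point has at most $3k$ hidden blocks, and the squared error is at most
$$\eta^2k+3k\big(\tfrac32\eta C_0\big)^2\le8C_0^2\eta^2k .$$

Second, $H_m\le k$ implies that at least $(m-k)/2\ge m/4$ blocks have $|t_j|\le\eta/4$. By (20), $\|\nabla f(x)\|^2\ge\eta^2m/64$. Thus (3) holds at every low point, provided that
$$
k\le\frac{\alpha^2m}{512\,C_0^2}.\tag{24}
$$

Replacing the reply by the exact gradient at all other points gives a valid $\alpha$-oracle. We analyze the unmodified oracle and show that all queries are low. The two oracles then produce the same run.

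### 4.3. What a method can learn

Choose $E_1,\dots,E_m$ and $u$ independently and uniformly at random. Consider any randomized method making $N$ calls.

At each query, we give the method $\langle u,x_0\rangle$, all the vectors $E_j^{\top}x_j$, and the vectors $E_jU_j(t)$ for the revealed blocks. By (18) and (19), these data determine the reply, including the exact function value.

Fix $j\ge1$. Let $V\subset\mathbb R^D$ be the span of the vectors $U_j(t)$ revealed so far. Let $W\subset\mathbb R^n$ be the span of $E_jV$ and the $j$-th blocks of the queries so far. Write $P$ for orthogonal projections and $\|\cdot\|_F$ for the Frobenius norm, and consider
$$\Pi=\|P_WE_jP_{V^\perp}\|_F^2=\|P_WE_j\|_F^2-\dim V .$$

Revealing a vector outside $V$ increases $\dim V$ by one and $\|P_WE_j\|_F^2$ by at most one. So a reveal never increases $\Pi$.

A query adds at most one unit vector $w\perp W$ to $W$, and increases $\Pi$ by $\|E_j^{\top}w\|^2$. Multiplying $E_j$ on the left by an orthogonal map that fixes $W$ pointwise leaves the past data unchanged. Hence the conditional law of $E_j$ is invariant under such maps, and the expected increase is at most $D/(n-\dim W)$.

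The expected sum of all increases is thus at most $ND/(n-2N)$. The same argument applies to $u$, which is never revealed, with the output counted as one more query. Take $n$ large. By Markov's inequality, both of the following hold with probability at least $9/10$:

- $\Pi\le(\eta/32)^2$ in every block at all times;
- the output satisfies the hypothesis of (22).

We work on this event from now on, and denote each query by its vector $t$. Suppose that $U_j(t)$ is orthogonal to all earlier revealed vectors of block $j$. Since $S(p_j)\in W$, we get $|t_j|\le2\sqrt\Pi\le\eta/16$. With (17), this gives the following property.

> **(P)** If a query $t$ has $|t_j|>\eta/16$, then block $j$ was revealed at an earlier query $t'$ with $d_j(t,t')<1$.

### 4.4. Counting the queries

Let $\mathcal C_j(t)$ be the set of queries $t''$ with $d_{j+1}(t,t'')\le6$. By (17), its elements satisfy
$$
d_j(t,t'')\le1,\qquad|t_j-t_j''|\le6/K.\tag{25}
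$$

**Lemma 2.** *Let $l\ge0$ be an integer. If block $j$ is revealed at a query $t$ and $H_{j-1}(t)\ge3l$, then $|\mathcal C_j(t)|\ge2^l$.*

*Proof.* We use induction on $l$. For $l=0$, the set contains $t$.

Let $l\ge1$. Since $j$ is revealed at positive height, there are engaged blocks $b>a>j$ with $H_{a-1}(t)\ge3l-2$ and $H_{b-1}(t)\ge3l-2$.

Apply (P) repeatedly to block $a$. This gives queries $t=t^0,t^1,\dots,t^r$, with $r\ge1$, each earlier than the preceding one, such that:

- $d_a(t^{i-1},t^i)<1$ and block $a$ is revealed at $t^i$, for $1\le i\le r$;
- $|t^r_a|\le\eta/16$.

Suppose that $i\ge1$ and $d_a(t,t^i)\le5$. Then $H_{a-1}(t^i)\ge3(l-1)$ by (23), so $|\mathcal C_a(t^i)|\ge2^{l-1}$. Also $\mathcal C_a(t^i)\subset\mathcal C_j(t)$, by (25) and $d_{j+1}\le d_a$. It remains to find two disjoint subsets of $\mathcal C_j(t)$ of this size.

*Case 1: $d_a(t,t^i)>4$ for some $i$.* Take the first such $i$. Then $d_a(t,t^i)\le5$ and $d_a(t^1,t^i)>3$. By (25), the sets $\mathcal C_a(t^1)$ and $\mathcal C_a(t^i)$ are disjoint.

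*Case 2: $d_a(t,t^i)\le4$ for all $i$.* Take $\mathcal C_a(t^r)$ as the first set. Its elements satisfy $|t''_a|\le\eta/16+6/K$.

By (P), block $b$ is revealed at some query $t'$ with $d_b(t,t')<1$. By (23) and the induction hypothesis, $|\mathcal C_b(t')|\ge2^{l-1}$. Every $t''\in\mathcal C_b(t')$ has $d_b(t,t'')\le2$. So it belongs to $\mathcal C_j(t)$ and satisfies $|t''_a|>\eta/8-2/K$. Since $8/K<\eta/16$, the two sets are disjoint. ∎

Suppose that some query $t$ is not low, and let $j$ be the first index with $H_j(t)>k$. Then block $j$ is engaged and $H_{j-1}(t)>k-1$. By (P) and (23), block $j$ was revealed at a query with $H_{j-1}\ge k-2$. Lemma 2 gives
$$N\ge2^{\lfloor(k-2)/3\rfloor}\ge2^{(k-4)/3}.$$
So if $N<2^{(k-4)/3}$, all queries are low. By (22), the output then has error greater than $\eta^2\sqrt k/4$.

It remains to choose the parameters. Put
$$c_1=\frac{\eta^2}{768\,C_0},\qquad c_2=\frac{\ln2}{1536\,C_0^2\ln B},$$
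and suppose that $1\le N<\frac14(c_1\alpha T)^{c_2\alpha^2/\nu}$. Take
$$m=\Big\lfloor\frac{\ln(c_1\alpha T)}{\nu\ln B}\Big\rfloor,\qquad k=\Big\lfloor\frac{\alpha^2m}{512\,C_0^2}\Big\rfloor .$$
Then (24) holds and $N<2^{(k-4)/3}$. In particular $k\ge5$, so $\sqrt{k/m}\ge\alpha/(32C_0)$.

By (21), the function
$$x\mapsto\frac{LR^{1+\nu}}{6\sqrt m\,B^{\nu m}}\,f(x/R)$$
belongs to $\mathcal F_\nu(L,R)$. On it, the error of the output exceeds $c_1\alpha B^{-\nu m}LR^{1+\nu}\ge\varepsilon$. By averaging, some fixed choice of $E_1,\dots,E_m,u$ gives failure probability at least $9/10$. With $c=\min\{c_1,c_2\}$, we have proved the following.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\alpha\in(0,1)$ and $\nu\in(0,1]$. Suppose that a randomized method makes at most $N$ calls, where*
$$1\le N<\tfrac14\,(c\alpha T)^{c\alpha^2/\nu}.$$
*Then, in sufficiently large dimension, there are a function $f\in\mathcal F_\nu(L,R)$ and an $\alpha$-oracle for which the output satisfies $f(\hat x)-f^*>\varepsilon$ with probability at least $9/10$. The reply of this oracle depends only on the query point.*

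Theorems 1 and 2, together with $p\ge1/2$, give the main result.

**Theorem 3.** *Inequality (1) holds for all $\alpha\in(0,1/2]$ and $\nu\in(0,1]$. In particular:*

1. *If $\nu\le\alpha^2/\ln(1/\alpha)$, then $p(\nu,\alpha)=\Theta(\alpha^2/\nu)$, with absolute constants.*
2. *If $\alpha\le\nu^{1/2+\delta}$ with $\delta>0$, then $p(\nu,\alpha)=O(1+1/\delta)$.*
3. *If $\alpha/\sqrt\nu\to\infty$, then $p(\nu,\alpha)\to\infty$.*

**Remark 2.** The same proofs describe nearly nonsmooth problems. Let $f$ be convex and $M$-Lipschitz, with $L$-Lipschitz gradient, and let $\alpha\le1/2$. With exact gradients, $O((MR/\varepsilon)^2)$ calls suffice whatever $L$ is. With an $\alpha$-oracle, the projected subgradient method keeps this bound for $\varepsilon\ge4\alpha MR$.

Now fix $\alpha$ and fix $\varepsilon\le c\alpha MR$. Then the complexity grows as
$$(LR/M)^{\Theta(\alpha^2)}\qquad\text{as }L\to\infty .$$
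For the lower bound, rescale (18) to Lipschitz constant $M$ and take $m=\lfloor\log_B(LR/M)\rfloor$.

For the upper bound, (8) holds with $\bar Q(\lambda)=256M^2$ for $\lambda<8L$ and $\bar Q(\lambda)=0$ otherwise. In (15), take $\theta=3$, $m=\lceil\log_\rho(8L/\lambda)\rceil$ and $k=\lceil3sm+2\ln(64MR/\varepsilon)\rceil$, and apply (9) and (16). For $\alpha>1/200$, use (4) with $\nu=1$.

## 5. Conclusion

A relative gradient error costs gradient descent only a constant factor on smooth problems with the Polyak–Łojasiewicz condition [11]. For convex problems of low smoothness, it changes the exponent of the complexity, by an amount of order $\alpha^2/\nu$ as $\nu\to0$. Randomization, adaptive step sizes and exact function values cannot avoid this loss. When the gradient accuracy can be chosen, $\alpha=O(\sqrt\nu)$ is necessary for a bounded exponent, and $\alpha\le\nu^{1/2+\delta}$ is sufficient.

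Two questions remain open. Near $\nu=\alpha^2$, the two sides of (1) differ by a factor of order $\ln(1/\alpha)$. Also, Algorithm 2 has large constants and serves to establish the complexity, so a practical method with the same dependence on $\alpha$ and $\nu$ is still to be found.

## References

1. *Nesterov Yu.* Universal gradient methods for convex optimization problems // Math. Program. 152, 381–404 (2015).
2. *Nemirovskii A.S., Nesterov Yu.E.* Optimal methods of smooth convex minimization // USSR Comput. Math. Math. Phys. 25(2), 21–30 (1985).
3. *Devolder O., Glineur F., Nesterov Yu.* First-order methods of smooth convex optimization with inexact oracle // Math. Program. 146, 37–75 (2014).
4. *Polyak B.T.* Introduction to Optimization. Moscow: Nauka, 1983.
5. *Carter R.G.* On the global convergence of trust region algorithms using inexact gradient information // SIAM J. Numer. Anal. 28, 251–265 (1991).
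6. *Berahas A.S., Cao L., Choromanski K., Scheinberg K.* A theoretical and empirical comparison of gradient approximations in derivative-free optimization // Found. Comput. Math. 22, 507–560 (2022).
7. *Vasin A., Gasnikov A., Dvurechensky P., Spokoiny V.* Accelerated gradient methods with absolute and relative noise in the gradient // arXiv:2102.02921.
8. *Kornilov N., Gorbunov E., Alkousa M., Stonyakin F., Dvurechensky P., Gasnikov A.* Intermediate gradient methods with relative inexactness // arXiv:2310.00506.
9. *Vasin A., Krivchenko V., Kovalev D., et al.* On solving minimization and min-max problems by first-order methods with relative error in gradients // arXiv:2503.06628.
10. *Vasin A., Gasnikov A.* Applying potential theory to lower bounds for gradient methods with a relative error oracle // arXiv:2611.38643.
11. *Puchinin S.M., Stonyakin F.S.* Gradient methods for minimization problems with the Polyak–Łojasiewicz condition: relative gradient error and adaptive choice of parameters (in Russian) // arXiv:2307.14101.
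12. *Solodov M.V., Svaiter B.F.* A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator // Set-Valued Anal. 7, 323–345 (1999).
13. *Monteiro R.D.C., Svaiter B.F.* On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean // SIAM J. Optim. 20, 2755–2787 (2010).
14. *Allen-Zhu Z.* How to make the gradients small stochastically: even faster convex and nonconvex SGD // NeurIPS (2018).
15. *Foster D.J., Sekhari A., Shamir O., Srebro N., Sridharan K., Woodworth B.* The complexity of making the gradient small in stochastic convex optimization // COLT (2019).
16. *Pelleriti N., Shiran M., Martínez-Rubio D., Zimmer M., Pokutta S.* Optimal gradient-norm minimization in non-Euclidean Hölder-smooth convex optimization // arXiv:2609.01122.
17. *Woodworth B., Srebro N.* Tight complexity bounds for optimizing composite objectives // NeurIPS (2016).
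18. *Carmon Y., Duchi J.C., Hinder O., Sidford A.* Lower bounds for finding stationary points I // Math. Program. 184, 71–120 (2020).
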